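# Maximum Likelihood for Hidden Markov Models in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of fitting a hidden Markov model (HMM) with $k$ states and $m$ symbols when no rank, separation or mixing condition is available. The known algorithms at this generality run in time polynomial in the data length $n$, with an exponent that grows with the number of parameters. We remove this dependence. Our algorithm maximizes the log-likelihood globally, to any additive accuracy $\gamma$, on every input. On data from an arbitrary $k$-state HMM it takes time $n\,(km\log(n/\gamma))^{\mathrm{poly}(k,m)}$ with high probability. Consequently, HMM laws on sequences of length $T$ are properly learnable to total variation $\varepsilon$ in time $2^{\mathrm{poly}(k,m)}(T/\varepsilon^2)^{1.01}$. Learning HMMs from random examples is therefore fixed-parameter tractable in the size of the model.

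## 1 Introduction

Hidden Markov models are usually fitted by maximum likelihood. The standard method, Baum–Welch, performs a local search. Spectral methods have global guarantees, but these deteriorate as certain singular values of the model approach zero. Without such conditions, the available guarantee comes from exhaustive search, which takes time $n^{O(d)}$ for $d$ parameters and $n$ observations (Abe and Warmuth, 1992).

Some superpolynomial cost is expected, since HMMs can encode noisy parities (Kearns et al., 1994; Mossel and Roch, 2006). That reduction, however, uses a number of states that grows with the instance. It does not explain why a small model should be expensive to fit to long sequences. This leaves a basic question: *can arbitrary HMMs be learned in time $F(k,m)\cdot\mathrm{poly}(T,1/\varepsilon)$, with a polynomial that does not depend on the model size?*

The obstacle is long memory. Consider two states with nearly equal emission laws that switch once every $\sqrt n$ steps. The likelihood of this model cannot be computed from short windows of data. With more states, several time scales can coexist, and the observations can permute the states that carry the memory. A global maximizer has to account for all these candidates, even when the data are i.i.d.

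### 1.1 Contributions

We answer the question affirmatively. Our algorithm returns a $\gamma$-maximizer of the log-likelihood on every input. For each fixed model size, it runs in time $n\,\mathrm{polylog}(n/\gamma)$ on data generated by an HMM (Theorem 1). The bound is uniform over the parameters of the source. A proper learning algorithm follows (Theorem 2). To our knowledge, these are the first guarantees for unrestricted HMMs, from samples alone, in which the exponents of the length and accuracy do not depend on the model size.

The likelihood is a polynomial of degree $\Theta(n)$ in the parameters. We show that on typical data the parameter space can be covered by polylogarithmically many regions, on each of which its logarithm is approximated by a polynomial of polylogarithmic degree. These regions can be found without knowing the source.

## 2 Preliminaries

A parameter $\theta=(\nu,Q,g)$ consists of an initial law on $[k]$, a transition matrix, and emission laws $g_1,\dots,g_k$ on $[m]$. It has $d=k+k^2+km$ coordinates and ranges over a product of simplices $\Theta$.

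Write a sample of one or more sequences as a single word $\#y^{(1)}\#y^{(2)}\cdots$ of length $n\ge2$. Define the letter matrices
$$M_a(\theta)(i,j)=g_i(a)Q(i,j),\qquad M_\#(\theta)(i,j)=\nu(j).$$
For an interval $I$ of positions, let $M_I(\theta)$ be their ordered product over $I$. The log-likelihood $f(\theta)$ is the logarithm of the first row sum of $M_{[1,n]}(\theta)$.

**Measuring memory.** For a positive matrix $A$ and a positive vector $h$, let $A^h$ be the stochastic matrix with entries $A(i,j)h(j)/(Ah)(i)$. Put
$$\rho_r(A)=\sup_{h>0}\ \max_{|\mathbf i|=r}\ \sum_{|\mathbf j|=r}\bigl|\det A^h[\mathbf i,\mathbf j]\bigr|,\qquad \rho_{k+1}=0.$$
A small value means that $A$ is close to having rank below $r$.

The *$r$-segments* of $\theta$ are obtained by scanning the word. Extend the current interval $I$ one letter at a time, estimate $\rho_r(M_I(\theta))$ within $1/16$, and close $I$ when the estimate is at most $3/16$. Thus a closed segment has $\rho_r\le1/4$, and any segment without its last letter has $\rho_r>1/16$.

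**Constants.** We may assume that $\gamma<1$ is a power of two. For a sufficiently large absolute constant $C_0$, set
$$L=\lceil C_0d^{C_0}\log(2n/\gamma)\rceil,\qquad D=L^{8k+5},\qquad Z=\binom{D+d}{d},$$
$$H=20ZD,\qquad K=D^3+2,\qquad \eta=(HKL^6)^{-1},\qquad\lambda=64^{-D}.$$
Let $\phi(\theta)\in\mathbb R^Z$ list the monomials of degree at most $D$, and write $\|x\|_G^2=x^\top Gx$. To *round* a parameter is to move it, by at most $3d\,2^{-5D}$ per coordinate, to a point of $\Theta$ whose coordinates are multiples of $2^{-5D}$.

At level $r$, call $\theta$ *compatible* with $\theta_0$ if every $r$-segment of $\theta_0$ meets at most $K$ of the $r$-segments of $\theta$.

**Regions.** A region $\mathcal N$ is a list of nonnegative functions $q$ whose squares are polynomials. Write
$$\mathcal N(\alpha)=\{\theta\in\Theta:q(\theta)\le\alpha\text{ for all }q\in\mathcal N\}.$$
An *initial region* consists of the $d$ functions $10L|\theta_i/c_i-1|$, where each $c_i\le1$ has the form $\frac{\gamma}{8nd}(1+\frac1{10L})^j$ for an integer $j\ge0$.

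> **Algorithm 1.** Run Explore$(\mathcal N,k)$ for every initial region. Return the recorded candidate of largest likelihood.
>
> **Explore$(\mathcal N,r)$, for $r\ge1$.** While some point of $\mathcal N(1)$ satisfies $q>1$ for every $q$ created so far by this loop:
> 1. Round such a point to a new *center* $\theta_0$, and compute its $r$-segments.
> 2. Set $G=\lambda I$. While some center $\theta$ of this loop (including $\theta_0$) is compatible with $\theta_0$ and has $\|\phi(\theta)\|_{G^{-1}}>1$, add $\phi(\theta)\phi(\theta)^\top$ to $G$.
> 3. Create $q(\theta)=\|\phi(\theta)-\phi(\theta_0)\|_{G^{-1}}/\eta$, and run Explore$(\mathcal N\cup\{q\},r-1)$.
>
> **Explore$(\mathcal N,0)$.** If $\mathcal N(1)$ is nonempty:
> 1. Set $G=\lambda I$. While some point of $\mathcal N(1)$ has $\|\phi\|_{G^{-1}}>2$, round it to a point $\theta_j$ and add $\phi(\theta_j)\phi(\theta_j)^\top$ to $G$.
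> 2. Form $\hat f(\theta)=\phi(\theta)^\top G^{-1}\sum_j\phi(\theta_j)f(\theta_j)$.
> 3. Maximize $\hat f$ on $\mathcal N(1)$ within $\gamma/8$. Round the solution and record it.

Values of $f$ are computed within $e^{-L}$. Each search for a point is a system of polynomial inequalities in $d$ variables.

## 3 Assumption Required for the Running Time

Correctness needs no assumption. The time bound uses the following one.

**Assumption 1 (Hidden Markov source).** The sequences in the sample are generated by one HMM with $k^\star\le k+\log n$ states.

The source may be reducible, periodic, nonstationary or unidentifiable, and its parameters may depend on $n$. It may have fewer or more states than the fitted model. The algorithm does not know $k^\star$.

## 4 Main Result

Throughout, $c$ denotes an absolute constant whose value may change. Proofs are in the appendices.

**Theorem 1 (Global maximum likelihood).** On every input, Algorithm 1 terminates and returns $\hat\theta\in\Theta$ with
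$$f(\hat\theta)\ge\max_{\theta\in\Theta}f(\theta)-\gamma.$$
Under Assumption 1, with probability at least $1-\gamma$, it uses at most
$$n\,\bigl(d\log(2n/\gamma)\bigr)^{c(kd^3+k^\star d)}$$
bit operations.

**Discussion.** The error $\gamma$ refers to the total log-likelihood, without division by $n$. Since $(\log x)^a\le(a/\beta)^a x^\beta$ for $x\ge1$ and $\beta>0$, the time is $2^{\mathrm{poly}(k,m)}n^{1.01}$ when $k^\star\le k$ and $\gamma\ge1/n$. The dependence on the model size is very large, and we do not claim that the algorithm is practical.

### 4.1 Application: Learning Arbitrary HMMs

**Theorem 2 (Fixed-parameter learning).** Let $\varepsilon,\delta\in(0,1/2)$. Suppose we receive
$$N=\bigl\lceil c\,d\,\varepsilon^{-2}\log\bigl(dT/(\varepsilon\delta)\bigr)\bigr\rceil$$
independent sequences of length $T$ from any $k$-state HMM on $m$ symbols. With probability at least $1-\delta$, we can compute a $k$-state HMM whose law on $[m]^T$ is within total variation $\varepsilon$ of the source, in time
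$$T\varepsilon^{-2}\bigl(d\log(T/(\varepsilon\delta))\bigr)^{ckd^3}.$$

For constant $\delta$, this is at most $2^{\mathrm{poly}(k,m)}(T/\varepsilon^2)^{1.01}$. The reductions cited above encode noisy parity on $b$ bits with $O(b)$ states and a constant alphabet. Replacing our prefactor by $2^{k^{o(1)}}$ would therefore solve noisy parity in time $2^{b^{o(1)}}$.

### 4.2 Application: Comparing Model Sizes

Likelihood ratio tests and information criteria require maximized likelihoods for models with surplus states. Such models are singular, and their likelihood ratios behave irregularly (Gassiat and Keribin, 2000). Theorem 1 computes these statistics to inverse-polynomial accuracy in near-linear time, over any fixed range of model sizes.

## 5 Sketch of Proof and Techniques for Theorem 1

Multiplying polylogarithmically many positive matrices increases the approximate degree of their log-entries by a polylogarithmic factor. Repeating this until length $n$ is reached would be too costly. We instead use only $k$ rounds, each of which lowers the effective rank of the blocks by one.

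Suppose the current blocks have effective rank $r$. Until their product loses another dimension, the hidden path follows one of $r$ tracks and rarely changes track. Its weight along one track is the exponential of a long *sum* of low-degree functions, and sums do not increase degree. It remains to control the differences between these $r$ sums. They are small at every compatible center, since otherwise one track would dominate and the rank would drop. They are also of low degree, so the constraint $q$ extends this control to a whole region.

To count regions, we cut the true hidden path at its returns to each state. For each candidate $\theta$, the places where it loses rank are determined, up to polylogarithmic factors, by $k^\star$ median cycle counts. There are only $L^{k^\star}$ choices for their orders of magnitude. A sign-pattern bound limits the number of centers for each choice.

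## 6 Related Work

Abe and Warmuth (1992) proved polynomial sample bounds for probabilistic automata and polynomial-time trainability at fixed size. They also proved hardness when the alphabet grows. Han, Jiang and Wu (2024) obtained statistically optimal prediction for unrestricted HMMs, again with a time exponent that depends on the model size.

Faster algorithms use additional structure or pursue another goal. Mossel and Roch (2006) and Hsu, Kakade and Zhang (2012) assume nonsingularity. Yang, Balakrishnan and Wainwright (2017) analyze Baum–Welch from a good initialization. Sharan et al. (2018) control average one-step prediction error using short windows. Kakade et al. (2023) and Liu and Moitra (2025) use conditional queries.

The closest precedent for the form of our result concerns univariate Gaussian mixtures. Li and Schmidt (2017) combine piecewise polynomial approximation with real algebraic algorithms to learn these properly in fixed-parameter time.

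Several of our tools have earlier sources. The coefficient $\rho_r$ is a higher-order analogue of Birkhoff's (1957) contraction coefficient. The tracks are in the spirit of the decomposition–separation theorem for inhomogeneous chains (Sonin, 2008). We also use skeleton factorizations (Goreinov et al., 1997) and determinant doubling (Abbasi-Yadkori et al., 2011). Decomposition into return cycles goes back to Doeblin. Gopalan and Mannor (2015) use concentration over such cycles to control likelihoods simultaneously across a parameter space.

## 7 Conclusion and Future Work

Unrestricted HMMs of any fixed size can be learned in near-linear time. Two questions remain. First, our time bound requires a hidden Markov source, and we do not know the parameterized complexity of maximum likelihood on adversarial words. Second, it would be useful to reduce the polynomial in the factor $2^{\mathrm{poly}(k,m)}$.

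---

## Appendix A: Proof of Theorem 1

### A.1 Conventions and elementary facts

Put $\ell=\log(nL/\gamma)$. In this appendix, $O(\cdot)$ hides a fixed polynomial in $d$ that does not depend on $C_0$. By choosing $C_0$ large, we make the quantities $O(\ell/L)$ and $O(L^{-1/2})$ below as small as needed.

A quantity is *negligible* if its absolute value is at most $e^{-L+O(\ell)}$. Each of the $k$ rounds multiplies existing errors by $e^{O(\ell)}$ and adds negligible ones, so this convention is valid throughout the induction.

For every region, the letter matrices on $\mathcal N(2)$ have entries in $[e^{-O(\ell)},1]$. The entries of any product $M_I$ are therefore within a factor $e^{O(\ell)}$ of one another, as one sees from its first and last factors.

The map $\phi$ is $D\sqrt Z$-Lipschitz from the maximum norm, and $G\succeq\lambda I$. Hence rounding changes each $q$, and each $\|\phi\|_{G^{-1}}$, by at most $1/2$. In particular, it takes $\mathcal N(1)$ into $\mathcal N(2)$.

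We use two published results. Consider $s\ge d$ polynomials of degree at most $\Delta$ in $d$ variables.

- They realize at most $(8e\Delta s/d)^d$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995).
- If their coefficients are rationals of at most $b$ bits, one can decide a conjunction of sign conditions on $[0,1]^d$, and approximate a solution within $2^{-B}$, in time $(s\Delta)^{cd}\mathrm{poly}(b,B)$ (Renegar, 1992).

**Lemma 1.** For positive matrices:

(a) $\rho_1=1$, $\rho_r\le1$, and $\rho_r$ is invariant under positive row and column scalings.

(b) $\rho_r(AB)\le\rho_r(A)\rho_r(B)$.

(c) Multiplying the entries by factors in $[e^{-x},e^x]$, with $x\le1$, changes $\rho_r$ by $O(x)$.

(d) If $\rho_r(A)>\alpha$, some $r\times r$ submatrix satisfies $|\det|\ge\alpha\operatorname{perm}$.

*Proof.* For $r$ stochastic rows, the sum of the $r\times r$ permanents is the probability that independent draws from those rows are distinct. This gives $\rho_r\le1$. It also gives (d), since $|\det|/\operatorname{perm}$ is invariant under scalings. The rest of (a) is immediate. Part (b) follows from $(AB)^h=A^{Bh}B^h$ and Cauchy–Binet. For arbitrary rows, the sum of absolute minors is at most the product of their $\ell_1$ norms. By multilinearity, this sum is $1$-Lipschitz in each stochastic row, which proves (c). ∎

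### A.2 Functions of low approximate degree

A function on a subset of $[0,1]^d$ is *$E$-simple* if it differs negligibly, uniformly on that set, from a polynomial of degree at most $E$ whose coefficients have absolute sum at most $e^E$. For $E\ge\ell$, the following rules hold.

- A linear combination of $E$-simple functions, with coefficients of absolute sum $e^{O(\ell)}$, is $O(E)$-simple. So is $F-F(\theta_0)$ when $F$ is $E$-simple.
- A product of two $E$-simple functions bounded by $e^{O(\ell)}$ is $O(E)$-simple.
- If $F$ is $E$-simple and $|F|\le1$, then $e^F$ is $O(LE)$-simple. If instead $1/3\le F\le3$, then $\log F$ and $1/F$ are $O(LE)$-simple.

For the last rule, truncate the Taylor series after $O(L)$ terms, expanding at $0$ for the exponential and at $2$ otherwise.

A positive matrix function is *$(E,x)$-regular* if
$$A(\theta)(i,j)=A^\circ(i,j)\exp\bigl(\psi(\theta)+\xi_{ij}(\theta)\bigr),$$
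where $A^\circ$ is constant, $\psi$ and the $\xi_{ij}$ are $E$-simple, and $|\xi_{ij}|\le x$.

**Lemma 2 (Short products).** A product of $J\le n$ matrices that are $(E,x)$-regular, with $Jx\le1$, is $(O(L^2E),Jx)$-regular.

*Proof.* Remove the scalar factors $e^\psi$. Divide an entry of the product by the corresponding entry of the product of the constant matrices. Expanding over paths gives a convex combination of functions $e^\xi$, where $\xi$ is $O(E)$-simple and $|\xi|\le Jx$. Apply the rules for the exponential and the logarithm. ∎

**Lemma 3 (Extension from centers).**

(a) Starting from $G=\lambda I$, one can add $\phi(\theta)\phi(\theta)^\top$ with $\|\phi(\theta)\|_{G^{-1}}>1$ fewer than $H$ times.

(b) Let $\mathcal N'$ be the child of $\mathcal N$ with center $\theta_0$. Suppose $F$ is $D$-simple on $\mathcal N(2)$ and $|F|\le KL$ at the centers compatible with $\theta_0$. Then
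$$|F-F(\theta_0)|\le L^{-5}\quad\text{on }\mathcal N'(2).$$

*Proof.* Each addition at least doubles $\det G$. After $j$ additions we therefore have $2^j\le(1+jZ/\lambda)^Z$, which fails at $j=H$.

For (b), the coefficient vector $p$ of the approximating polynomial satisfies
$$\|p\|_G^2\le\lambda e^{2D}+H(KL+1)^2\le9HK^2L^2.$$
By Cauchy–Schwarz, $|F(\theta)-F(\theta_0)|$ is at most $6\eta\sqrt H KL$ plus a negligible term. ∎

### A.3 Lowering the rank

**Proposition 1.** Put $E_r=L^{8(k-r)+2}$. For every call Explore$(\mathcal N,r)$, there is a partition of $[1,n]$ into intervals, called blocks, such that on $\mathcal N(2)$:

(i) every block matrix is $(E_r,1/L)$-regular;

(ii) every block matrix except possibly the last has $\rho_{r+1}\le e^{-L}$.

*Proof.* For $r=k$, take single letters. Each $\log(\theta_i/c_i)$ is $O(L\ell)$-simple and bounded by $1/(2L)$, and $\rho_{k+1}=0$.

Assume the statement for $(\mathcal N,r)$, and let $\mathcal N'$ be a child with center $\theta_0$. Group the old blocks from left to right into *chunks*, closing a chunk as soon as it contains a closed $r$-segment of $\theta_0$. A closed chunk has $\rho_r\le1/4$ at $\theta_0$.

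The *body* of a chunk is what remains after removing its last block. It meets at most two segments of $\theta_0$, and hence at most $2K$ segments of any compatible center $\theta$. Isolating the blocks that contain the last letters of these segments gives the following property.

> **(∗)** At every compatible center, the body splits into $O(K)$ parts. Each is a single block or a run of blocks with $\rho_r>1/16$.

At $\theta_0$, there are at most three such runs. Scan each one and cut whenever $\rho_r$ drops below $1-1/L$. Lemma 1(b) allows at most $3L$ cuts per run. Thus each chunk splits into $O(L)$ parts, each a single block or a run in its body with $\rho_r\ge1-1/L$ at $\theta_0$.

By Lemma 3(b), single blocks are $(O(E_r),L^{-5})$-regular on $\mathcal N'(2)$. By Lemma 4 below, each of the runs, with its last block split off, is $(O(L^5E_r),13L^{-4})$-regular there.

Form the new blocks from $L$ consecutive chunks each, with the last taking what remains. A new block is a product of $O(L^2)$ of the regular factors just described. Lemma 2 makes it $(O(L^7E_r),O(L^{-2}))$-regular, which proves (i).

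The same lemma applies to each chunk. By Lemma 1(c), every closed chunk has $\rho_r\le1/3$ throughout $\mathcal N'(2)$. Every new block except the last therefore has $\rho_r\le3^{-L}$, which proves (ii). ∎

**Lemma 4 (Long products).** In the induction step above, let $B_1,\dots,B_J$, with $J\ge2$, be consecutive block matrices in the body of a chunk. Suppose $\rho_r(B_1\cdots B_J)\ge1-1/L$ at $\theta_0$. Then $B_1\cdots B_{J-1}$ is $(O(L^5E_r),13L^{-4})$-regular on $\mathcal N'(2)$.

*Proof.* A superscript $\circ$ now denotes the value at $\theta_0$. Remove the scalar factors $e^\psi$ from the $B_t$, since their product is the exponential of a simple function. On $\mathcal N(2)$, each entry of $B_t$ is then within a factor $e^{2/L}$ of its value at $\theta_0$.

**Step 1: finding $r$ tracks.** Choose $h$ and rows $i_1,\dots,i_r$ that give a value of at least $1-2/L$ in the definition of $\rho_r(B_1^\circ\cdots B_J^\circ)$. Put $h_J=h$, $h_{t-1}=B_t^\circ h_t$, and
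$$P_t(x,z)=B_t(x,z)h_t(z)/h_{t-1}(x).$$
The matrices $P_t^\circ$ are stochastic. For $t<J$, the coordinates of $h_t$ are within a factor $e^{O(\ell)}$ of one another, so the entries of $P_t$ are at least $e^{-O(\ell)}$. It suffices to prove regularity of $P_1\cdots P_{J-1}$.

Let $X_t$ be the chain with transitions $P_t^\circ$, and let $\mu_t^a$ be its law at time $t$ when started from $i_a$. The permanent bound in the proof of Lemma 1 gives $\sum_z\mu_J^a(z)\mu_J^b(z)\le2/L$ for $a\ne b$. Color each state $z$ at time $J$ by an index $a$ maximizing $\mu_J^a(z)$. A state whose color is not $a$ has $\mu_J^a(z)^2\le2/L$. Thus the chain from $i_a$ ends in color $a$ with probability $1-O(L^{-1/2})$.

Let $F_t^a(x)$ be the probability of ending in color $a$, given $X_t=x$. Color $x$ at time $t$ by an index maximizing $F_t^a(x)$. Choose a representative $x_t^a$ with $\mu_t^a(x_t^a)\ge1/k$. Markov's inequality gives $F_t^a(x_t^a)\ge3/4$, so $x_t^a$ has color $a$. States of other colors have $F_t^a\le1/2$.

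For the chain from $i_a$, the process $F_t^a(X_t)$ is a martingale with terminal variance $O(L^{-1/2})$. A move from $x_t^a$ to another color changes it by at least $1/4$. Orthogonality of increments gives
$$\sum_t\mathbb P\bigl(X_{t+j}\text{ does not have color }a\mid X_t=x_t^a\bigr)=O(L^{-1/2}),\qquad j=1,2.\tag{1}$$

Let $\chi_t$ be the $k\times r$ indicator matrix of the colors. Let $V_t$ consist of rows $x_{t-1}^1,\dots,x_{t-1}^r$ of $P_t$, and define
$$U_t=P_t\chi_t,\qquad S_t=V_t\chi_t,\qquad W_t=V_tU_{t+1}.$$
For $t<J$, let $e_t$ be $1/(nL)$ plus the sum of the off-diagonal entries of the stochastic matrices $S_t^\circ$ and $W_t^\circ$. By (1),
$$\sum_te_t=O(L^{-1/2}).\tag{2}$$
On $\mathcal N(2)$, both $S_t$ and $W_t$ equal $I+O(L^{-1/2})$ and have off-diagonal entries $O(e_t)$.

**Step 2: a nonnegative decomposition.** Put $\Gamma_t=U_tS_t^{-1}$. We first show that
$$P_t-\Gamma_tV_t\text{ is negligible.}\tag{3}$$
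By the Schur complement formula, its $(x,z)$ entry is
$$\frac1{\det S_t}\det\left(\begin{bmatrix}V_t\\P_t(x,\cdot)\end{bmatrix}\begin{bmatrix}\chi_t&\mathbf 1_z\end{bmatrix}\right),$$
where $\mathbf 1_z$ is the $z$th unit vector. The maximal minors of the second factor lie in $\{0,\pm1\}$. Cauchy–Binet and $\rho_{r+1}(P_t)\le e^{-L}$ prove (3). For $r=k$, the determinant is zero.

Write $w_t^a(x)=U_t(x,a)/S_t(a,a)$, so that $\Gamma_t(x,a)=w_t^a(x)+O(e_t)$. For a number $\kappa\ge1$ chosen below, define column vectors $u_t^a$ and row vectors $v_t^a$ by
$$u_t^a(x)=\bigl(w_t^a(x)-\kappa e_t\bigr)\,\mathbf 1\{w_t^{a\circ}(x)\ge2\kappa e_t\},$$
$$v_t^a(z)=V_t(a,z)\,\mathbf 1\{z\text{ has color }a\text{ at time }t,\ V_t^\circ(a,z)\ge e_t\}.$$
The indicators do not depend on $\theta$. Define the remainder $R_t$ by
$$P_t=\sum_au_t^av_t^a+R_t.\tag{4}$$

If all the products $u_t^a(x)v_t^a(z)$ vanish, then $R_t(x,z)=P_t(x,z)$. Otherwise exactly one is nonzero. For that index $a$, we have $V_t(a,z)\ge e_t/2$ and $V_t(b,z)\le2e_t$ for $b\ne a$. The error in (3) is at most $e_t^2$, so
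$$R_t(x,z)=(\kappa+O(1))\,e_tV_t(a,z)+\sum_{b\ne a}w_t^b(x)V_t(b,z).$$
The $O(1)$ term does not depend on $\kappa$. Take $\kappa=O(1)$ to be at least ten times its bound. Then every entry of $u_t^a$, $v_t^a$ and $R_t$ is either identically zero, or is at least $e^{-O(\ell)}$ and within a factor $2$ of its value at $\theta_0$, throughout $\mathcal N(2)$.

The entries of $v_t^a$ sum to $S_t(a,a)-O(e_t)$, and $u_t^a=w_t^a-O(e_t)$. Hence $R_t$ has row sums $O(e_t)$. The off-diagonal bound on $W_t$ gives $v_t^au_{t+1}^b=O(e_t)$ for $a\ne b$.

For $t\le J-2$, set $\omega_t^a=v_t^au_{t+1}^a$. The matrix $V_t\Gamma_{t+1}=W_tS_{t+1}^{-1}$ differs from $\operatorname{diag}(\omega_t^a)$ by $O(e_t+e_{t+1})$. Therefore
$$\omega_t^a=1+O(L^{-1/2}),\qquad \det(V_t\Gamma_{t+1})=\bigl(1+O(e_t+e_{t+1})\bigr)\prod_a\omega_t^a.\tag{5}$$

By the rules of A.2, the entries of $P_t$ are $O(LE_r)$-simple. Those of $u_t^a,v_t^a,R_t$, and the numbers $\omega_t^a$, are then $O(L^2E_r)$-simple. For each nonzero one, say $F$, the function $\log(F/F^\circ)$ is $O(L^3E_r)$-simple and bounded by $1$. Lemma 3(b) bounds it by $L^{-5}$ on $\mathcal N'(2)$.

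**Step 3: the tracks have comparable weights.** For $1\le s\le t<J$, put $\Omega^a(s,t)=\prod_{j=s}^{t-1}\omega_j^a$. Fix a compatible center, and suppose first that $\Pi=P_s\cdots P_t$ has $\rho_r(\Pi)>1/16$ there.

By (4), $\Pi\ge u_s^a\,\Omega^a(s,t)\,v_t^a$ entrywise. We have $u_s^a(x_{s-1}^a)=1-\kappa e_s\ge1/2$, and the entries of $v_t^a$ sum to at least $1/2$. Since the entries of $\Pi$ are within a factor $e^{O(\ell)}$ of one another, all are at least $e^{-O(\ell)}\max_a\Omega^a(s,t)$.

Choose a minor as in Lemma 1(d). Replacing every $P_j$ by $\Gamma_jV_j$ changes each entry of $\Pi$ by a negligible relative amount. It therefore changes the minor by a negligible multiple of the corresponding permanent. The new minor has absolute value at least
$$e^{-O(\ell)}\bigl(\max_a\Omega^a(s,t)\bigr)^r.$$
The new product is $\Gamma_s\bigl(\prod_{j=s}^{t-1}V_j\Gamma_{j+1}\bigr)V_t$. By (2) and (5), its $r\times r$ minors have absolute value at most $e^{O(1)}\prod_a\Omega^a(s,t)$. Comparing the two bounds gives $|\log(\Omega^a/\Omega^1)|=O(\ell)$.

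For general $s,t$, split the run using (∗). The factors $\omega_j^a$ at the junctions lie in $[1/2,2]$. Thus, at every compatible center,
$$\bigl|\log\bigl(\Omega^a(s,t)/\Omega^1(s,t)\bigr)\bigr|=O(K\ell)\le KL.$$
This logarithm is $O(L^3E_r)$-simple on $\mathcal N(2)$. By Lemma 3(b), it stays within $L^{-5}$ of its value at $\theta_0$ on $\mathcal N'(2)$.

**Step 4: expanding the product.** Now let $\Pi=P_1\cdots P_{J-1}$. Expanding with (4) gives each step a label in $[r]\cup\{*\}$, where $*$ selects $R_t$. Divide a label sequence into *pieces*: single steps labeled $*$, and maximal stretches with one label in $[r]$. A stretch $[s,t]$ labeled $a$ contributes the matrix $u_s^a\Omega^a(s,t)v_t^a$. A *term* of $\Pi(x,z)$ fixes the labels and the states between pieces.

Put $\psi=\sum_{t=1}^{J-2}\log(\omega_t^1/\omega_t^{1\circ})$. A nonzero term with $b$ pieces equals its value at $\theta_0$ times $e^{\psi+\xi}$. Here $\xi$ is a signed sum of at most $4b$ of the centered logarithms from Steps 2 and 3: at most three per piece and one per junction. Hence $|\xi|\le4bL^{-5}$ on $\mathcal N'(2)$.

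At $\theta_0$, equation (4) defines a random sequence of labels and states, started from $x$. Given the earlier labels, label $*$ has probability $O(e_t)$ at step $t$. If the preceding label is $a\in[r]$, the current state has law proportional to $v_{t-1}^{a\circ}$, so a different label in $[r]$ has probability $O(e_{t-1})$. Each such event adds at most two pieces. By (2),
$$\mathbb E\,2^b\le2\exp\Bigl(O\Bigl(\sum_te_t\Bigr)\Bigr)\le3.$$

Since $e^{|\xi|}\le(4/3)^b$, terms with $b>3L$ contribute at most $3(2/3)^{3L}$ to $e^{-\psi}\Pi(x,z)$. This is negligible even after division by $\Pi^\circ(x,z)\ge e^{-O(\ell)}$.

Up to a negligible error, $e^{-\psi}\Pi(x,z)/\Pi^\circ(x,z)$ is therefore a convex combination of functions $e^\xi$, where $\xi$ is $O(L^3E_r)$-simple and $|\xi|\le12L^{-4}$. Its logarithm is $O(L^5E_r)$-simple and bounded by $13L^{-4}$. ∎

### A.4 Correctness

Within one loop, a new center has $q\ge1/2$ for each earlier constraint $q$, whereas $q$ vanishes at its own center. The centers are thus distinct points of a finite grid. Together with Lemma 3(a), this proves termination.

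Mix each probability vector of a maximizer of $f$ with the uniform law, using weight $\gamma/(8n)$. The likelihood is a sum of monomials of degree at most $2n$, so this loses at most $\gamma/3$ in $f$. The resulting point lies in $\mathcal N(1)$ for an initial region. By the stopping rule of Explore, it also lies in $\mathcal N(1)$ for a region at level $0$.

At level $0$, Proposition 1 gives a single block, because $\rho_1=1$. Taking the logarithm of its first row sum shows that $f$ is $D$-simple on $\mathcal N(2)$. Let $p$ be the coefficient vector of an approximating polynomial, and $\hat p$ that of $\hat f$. Then
$$\hat p-p=G^{-1}\Bigl(\sum_j\phi(\theta_j)z_j-\lambda p\Bigr)$$
with negligible $z_j$. Hence $\|\hat p-p\|_G\le\sqrt H\max_j|z_j|+\sqrt\lambda e^D$, which is negligible because $H=e^{O(\ell)}$.

Since $\|\phi\|_{G^{-1}}\le2$ on $\mathcal N(1)$, the difference $\hat f-f$ is negligible there. Rounding also changes $f$ negligibly. The total loss is at most $\gamma/3+\gamma/8$ plus a negligible term, and is below $\gamma$.

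### A.5 Counting centers

**Proposition 2 (Few time scales).** Under Assumption 1, for each $r$ the positive grid points can be divided into at most $L^{k^\star}$ classes with the following property. With probability at least $1-\gamma$, simultaneously for all $r$, any two points in one class are compatible.

*Proof.* For $r=1$ there is only one segment, so one class suffices. Fix $r\ge2$ and a grid point $\theta$. Call a word *dead* if its matrix has $\rho_r\le1/4$. By Lemma 1(b), any word containing a dead subword is dead.

Run the source forever from hidden state $s$. Let $A$ count its visits to $s$ until the emitted word first becomes dead. Truncate $A$ at $n+1$, and set $A=n+1$ if the word never becomes dead. Let $\tau_s(\theta)$ be an integer median of $A$. Classify $\theta$ by the vector $(\lfloor\log_2\tau_s(\theta)\rfloor)_{s\le k^\star}$.

Extend each sampled sequence indefinitely. From each sample position $u$, consider two series of trials.

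1. Let $s$ be the hidden state at $u$, and suppose $\tau_s\le n$. Take $D^2$ consecutive groups of $\tau_s$ return cycles to $s$. A group succeeds if its word becomes dead before the group ends.
2. Take $D^3$ consecutive intervals, each ending as soon as its word is dead. An interval starting in state $s$ succeeds if its value of $A$ is at least $\tau_s$.

Count a trial that never starts as a success. By the strong Markov property, every trial succeeds with conditional probability at least $1/2$. Hoeffding's inequality shows that at least a quarter of each series succeeds, except with probability $2e^{-D^2/8}$. There are at most $e^{4Dd}$ grid points. A union bound over $\theta,r,u$ has total failure probability below $\gamma$. Assume from now on that no failure occurs.

Let $\theta_0$ and $\theta$ belong to one class, and let $I$ be a segment of $\theta_0$ without its last letter. Since $\rho_r(M_\#)=0$, the interval $I$ lies inside one sequence. It cannot contain two disjoint words that are dead for $\theta_0$. The first series, started at the first visit to $s$ in $I$, shows that $I$ has at most $D^2\tau_s(\theta_0)$ visits to $s$.

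Suppose $I$ contained $D^3$ disjoint words that are dead for $\theta$. The second series for $\theta$, started at the left end of $I$, would then finish inside $I$. Each successful interval starting in $s$ uses at least $\tau_s(\theta)\ge\tau_s(\theta_0)/2$ visits to $s$. This would give $D^3/4\le2k^\star D^2$, which is impossible because $k^\star\le L$.

Thus $I$ contains fewer than $D^3$ closed segments of $\theta$. With its last letter restored, it meets at most $D^3+2=K$ segments. ∎

**Lemma 5.** One loop of Explore selects at most $L^{ckd^2}$ centers from any set of pairwise compatible points.

*Proof.* List these centers in order as $\theta_1,\theta_2,\dots$, and let $G_i$ be the matrix built for $\theta_i$. For $j>i$,
$$\|\phi(\theta_j)-\phi(\theta_i)\|_{G_i^{-1}}\ge\eta/2.$$

Construct an auxiliary matrix $\tilde G$ by starting at $\lambda I$ and processing the list once. Add $\phi(\theta_i)\phi(\theta_i)^\top$ whenever $\|\phi(\theta_i)\|_{\tilde G^{-1}}>1$. Let $\tilde G_i$ be its value after step $i$. By Lemma 3(a), it takes at most $H$ values.

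Every vector added by step $i$ comes from a center compatible with $\theta_i$, so its outer product is at most $G_i$ in the semidefinite order. Hence $\tilde G_i\preceq HG_i$.

Consider the centers that share one value $\tilde G$. Their images under $\tilde G^{-1/2}\phi$ lie in the unit ball. Any two images differ in some coordinate by at least $\zeta=\eta/(2\sqrt{HZ})$. They therefore have different sign vectors for the polynomials
$$(\tilde G^{-1/2}\phi)_a-j\zeta/2,\qquad a\le Z,\quad j\in\mathbb Z,\ |j|\le2/\zeta.$$
Warren's bound allows at most $(cDZ/\zeta)^d$ such centers. Multiply by $H$, and use $Z,H,1/\eta\le L^{ckd}$. ∎

### A.6 Running time

On the event of Proposition 2, each call has at most $J_\star=L^{k^\star+ckd^2}$ children. There are at most $L^{2d}$ initial regions, and the recursion has depth $k$.

Each search involves at most $J_\star+cd$ polynomials of degree at most $2D$, with coefficients of $L^{ckd}$ bits. By Renegar's theorem, it costs $L^{c(k^\star d+kd^3)}$. Maximization at level $0$ takes $O(\ell)$ such searches by bisection.

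Only segmentation, compatibility checks and evaluations of $f$ require a pass over the data. A compatibility check merges two sorted lists. Products of positive matrices involve no cancellation, so floating-point arithmetic with $cL$ bits gives the required relative accuracy.

To estimate $\rho_r$, normalize $h$ to have largest coordinate $1$, raise its coordinates to at least $e^{-L}$, and round them up to powers of $1+1/L$. This changes each row of $M_I^h$ by $O(1/L)$ in $\ell_1$. By the proof of Lemma 1(c), it suffices to try these $L^{ck}$ vectors. Each pass thus costs $nL^{ck}$.

The total is $nL^{c(k^\star d+kd^3)}$. Substituting the value of $L$ proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Run Algorithm 1 with $n=N(T+1)$ and $\gamma\in[\delta/4,\delta/2]$. Replace every probability vector $(p_i)$ in its output by the vector proportional to $(\lfloor dnp_i\rfloor+1)$. Each coordinate falls by at most a factor $1+1/n$. The resulting parameter $\theta'$ therefore satisfies $f(\theta')\ge f(\theta^\star)-3$, where $\theta^\star$ is the source. It belongs to a fixed set of at most $(dn+1)^d$ parameters.

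Suppose a parameter $\theta$ in this set has a law on $[m]^T$ at total variation more than $\varepsilon$ from the source. Then $\sum_y\sqrt{p_\theta(y)p_{\theta^\star}(y)}\le\sqrt{1-\varepsilon^2}$. Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\bigl(f(\theta)\ge f(\theta^\star)-3\bigr)\le e^{3/2}e^{-N\varepsilon^2/2}.$$
For the stated $N$, the union bound over this set is at most $\delta/2$. The time bound of Theorem 1, with $k^\star\le k$, fails with probability at most $\delta/2$. ∎
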